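\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf The Cost of Not Knowing the Error Distribution\\ in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To first order, adaptive methods estimate a regression slope as well as if the error density $f$ were known. We determine what is lost at the next order, for i.i.d.\ predictors independent of the errors. Every equivariant slope estimator yields an estimator of the score $-f'/f$, up to a scalar, whose risk is at most the normalized excess of the slope risk over the information bound. This holds for every sample size, every dimension and every $f$ with finite Fisher information. Conversely, in fixed dimension and under regularity conditions, every score estimator yields a slope estimator with no larger excess risk. The converse loses a factor $1+o(1)$, a vanishing fraction of the sample, and a remainder that is $(\log n)^{O(1)}/n$ for smooth densities. We then let $\log f$ range over a Sobolev ball of integer order $s\ge2$ about a smooth centre. If a power of $f$ below $3/(2s-2)$ is integrable, the minimax cost is of order $n^{3/(2s+1)}$ observations, and we find its exact constant. For smooth polynomial tails of index $\alpha<(2s-5)/3$, the cost is instead of order $n^{1/(2+\alpha)}$. One estimator, which needs no information about the class, attains all of these bounds.
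\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62J05; secondary 62G20, 62C20
\end{quote}

\section{Introduction}

Linear models are usually fitted by least squares or by quantile regression, and neither method uses the shape of the error distribution. Let $(x_i,Y_i)$ be i.i.d.\ observations with
\begin{equation}\label{model}
Y_i=\nu+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The predictors $x_i\in\mathbb R^p$ have a nonsingular covariance matrix $\Sigma$. The errors are independent of them and have an unknown, absolutely continuous density $f$. Write $\psi=-f'/f$ for the score and assume that $I=I(f)=\int\psi^2f$ is finite. The information bound for the quadratic risk of the slope is $p/(nI)$. We define the \emph{excess risk} $\cE_n$ of an estimator by
\begin{equation}\label{excess}
E(\wh\beta-\beta)^\top\Sigma(\wh\beta-\beta)=\frac{p}{nI}\Big(1+\frac{\cE_n(\wh\beta,f)}{I}\Big).
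\end{equation}
When $\cE_n$ is small, it is the Fisher information lost per observation. The number of observations lost is then about $n\cE_n/I$, which is the deficiency of Hodges and Lehmann \cite{HL}.

The theory of adaptive estimation \cite{Stein,Stone,Bickel} shows that ignorance of $f$ costs nothing to first order. The distribution regression of Chen, Ma and Zhou \cite{CMZ} is a direct way to use this fact: it maximizes a likelihood built from a kernel estimate of the residual density (see also \cite{YD,YZ}). Its simulations, however, show a cost that first-order theory does not describe. With normal errors and $n=100$, Table 1 of \cite{CMZ} reports a mean squared error of $0.0171$, against $0.0103$ for least squares. With Cauchy errors the method is far behind median regression. How much must \emph{any} estimator pay for learning $f$, and how does the amount depend on the shape and the tails of $f$?

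Mammen and Park \cite{MP} and Linton and Xiao \cite{LX} derived second-order expansions for particular kernel-based adaptive estimators. Second-order minimax theorems are known for partially linear models \cite{GH}, and for the shift or period of a signal in Gaussian white noise \cite{DGT,Dal,Cas}. In those models the unknown function is a signal, and the noise law is given. We know of no second-order minimax theorem for an unknown error density. Recent finite-sample work on adaptation \cite{GLP,CV,WG,CS} concerns the leading term of the error.

We answer the question in two stages. First we show that the excess risk is the risk of estimating $\psi$ in $L^2(f)$, the loss used in score matching \cite{Cox,Hyv}. Estimated scores have long been used to construct regression estimators; see \cite{FKXS} for a recent method and \cite{WWY} for minimax rates of score estimation. The closest earlier idea is due to Klaassen \cite{Kla}, who showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Theorem \ref{t1} is a finite-sample inequality in that direction, with constant one. Theorem \ref{t2} is a converse for fixed $p$, which assumes no smoothness or stability of the score estimator.

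Second, we solve the score problem when $\log f$ lies in a Sobolev ball of integer order $s\ge2$ and squared radius $Q$ about a smooth centre. For fixed $p$ and tails that are not too heavy, the minimax excess risk is asymptotic to
\begin{equation}\label{rate}
r_n(f)=\frac{2s+1}{3}\,Q^{\frac3{2s+1}}
\left\{\frac{s-1}{\pi(s+2)(2s+1)\,n}\int f^{\frac{3}{2s-2}}\right\}^{\frac{2s-2}{2s+1}},
\end{equation}
in the sense of Theorem \ref{t3}. Thus asymmetry, multimodality and tail weight enter $r_n$ only through one R\'enyi entropy of $f$. For heavier polynomial tails, the tail index replaces the smoothness in the rate (Theorem \ref{t4}). The calculation of the constant builds on Pinsker's method \cite{Pin} and its version for derivatives \cite{Efr}.

Section \ref{s2} states the equivalence between the two problems. Section \ref{s3} gives the sharp bounds and an estimator that attains them, and Section \ref{s4} evaluates the bounds in examples. The proofs are in the Appendix.

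\section{Regression and Score Estimation}\label{s2}

Let $X$ be the matrix with rows $x_i^\top$. An estimator is \emph{equivariant} if, for almost every $X$,
$$\wh\beta(X,Y+Xb+c\mathbf 1)=\wh\beta(X,Y)+b\quad\text{for all }Y,b,c.$$
Mean, quantile and distribution regression have this property. The risk of an equivariant estimator does not depend on $(\nu,\beta)$.

Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for Lebesgue norms. A \emph{score estimator based on $m$ errors} is a measurable function $\wh u(y)=\wh u(y;\varepsilon_1,\dots,\varepsilon_m)$ that is unchanged when one constant is added to all $m+1$ arguments. Its risk is
$$\cR_m(\wh u,f)=E\|\wh u-\psi\|_f^2 .$$

\begin{theorem}\label{t1}
Fix $n$, $p$ and the law of $x$. For every equivariant estimator $\wh\beta$ there is a score estimator $\wh u$, based on $n-1$ errors and not depending on $f$, such that
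$$\cR_{n-1}\big(I(f)\,\wh u,f\big)\le\cE_n(\wh\beta,f)$$
for every $f$ with finite Fisher information.
\end{theorem}

The estimator $\wh u$ is obtained by projecting $\wh\beta$ on linear functions of the predictors while the errors are held fixed.

We now go in the other direction. Put $L=\lceil\log n\rceil$ and $N=\lfloor n/L\rfloor$. To \emph{clip at $B$} means to project on $[-B,B]$, and a ratio with zero denominator is read as zero. Let $\wh u$ be any score estimator based on $m$ errors. We first calibrate it on three further samples of $N$ errors each.

\begin{itemize}
\item[] {\bf Step 1.} From the first sample form a kernel density estimate $\tilde f$, with bandwidth $n^{-1/8}$ and a fixed smooth, compactly supported probability kernel. Let $u_0$ be $-\tilde f'/\tilde f$ clipped at $L^2$. Let $u_1$ be $\wh u$ clipped at $L^3$.
\item[] {\bf Step 2.} Let $\wh\lambda\in[1/L,L]$ minimize the empirical $L^2$ norm of $\lambda u_1-u_0$ on the second sample. Set $u=\wh\lambda u_1$ if the minimum is at most $3/L$, and $u=u_0$ otherwise.
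\item[] {\bf Step 3.} Let $P_N$ denote averaging over the third sample, and let $t=L^3/\sqrt N$. Set
$$\wh A=\max\Big\{\frac1L,\,P_N\frac{u(\cdot+t)-u}{t}\Big\},\quad
\wh V=\max\Big\{\frac1L,\,P_Nu^2\Big\},\quad
\wh\psi=\frac{\wh A}{\wh V}u,\quad \wh\varphi=\frac{u-P_Nu}{\wh A}.$$
\end{itemize}
Here $\wh\psi$ estimates $\psi$ and $\wh\varphi$ estimates $\psi/I$. Suppose that $m\le(L-5)N$. Divide $LN$ of the regression observations into folds $F_1,\dots,F_L$ of size $N$. The remaining steps are a one-step correction with sample splitting, in the manner of \cite{Bickel,Schick}.
\begin{itemize}
\item[] {\bf Step 4.} Fix $k$. From $F_k$ compute the preliminary estimator $\tilde\beta$ of Lemma \ref{l2}, the sample mean $\tilde x$ of the predictors, and the inverse $\Gamma$ of their sample covariance matrix. Put $\Gamma=0$ if that matrix has an eigenvalue below $1/n$. For $j\ne k$, compute $\wh\varphi_j$ by Steps 1--3, using in place of errors $m+3N$ residuals $Y_i-x_i^\top\tilde\beta$ from the folds other than $F_j$ and $F_k$. Set
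$$\wh\beta_k=\tilde\beta+\frac{\Gamma}{(L-1)N}\sum_{j\ne k}\sum_{i\in F_j}(x_i-\tilde x)\,\wh\varphi_j(Y_i-x_i^\top\tilde\beta).$$
\item[] {\bf Step 5.} Output $\wh\beta[\wh u]=L^{-1}\sum_k\wh\beta_k$.
\end{itemize}
This estimator is equivariant. Its analysis needs two conditions, whose constants are not used in its construction.

\begin{condition}\label{c1}
The dimension $p$ and the law of $x$ are fixed. This law has a bounded density and finite moments of all orders.
\end{condition}

\begin{condition}\label{c2}
For some $M\ge2$ and $\gamma\in(0,1]$, with $g=\sqrt f$,
$$\|g'(\cdot+t)-g'\|_2\le M|t|^\gamma\ \ (t\in\mathbb R),\qquad Ee^{|\psi(\varepsilon)|/M}\le M,\qquad E|\varepsilon|^{1/M}\le M.$$
\end{condition}

\begin{remark}
Condition \ref{c2} does not require symmetry, unimodality or a finite mean. It holds with $\gamma=1$ for finite normal mixtures and for the Student, Cauchy, logistic and Gumbel laws. It holds with $\gamma=1/2$ for the Laplace law.
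\end{remark}

For a class $\cF$ of densities, let $\cE_n^*(\cF)=\inf_{\wh\beta}\sup_{f\in\cF}\cE_n(\wh\beta,f)$, the infimum being over equivariant estimators. Define $\cR_m^*(\cF)$ in the same way for score estimators. Put $n_\pm=\lfloor n(1\pm6/\log n)\rfloor$.

\begin{theorem}\label{t2}
Assume Condition \ref{c1}. There is a constant $C$, depending only on $M$, $\gamma$ and the law of $x$, such that the following hold for $n\ge C$.

(a) For every score estimator $\wh u$ based on $m\le n_-$ errors, every $f$ satisfying Condition \ref{c2} and every $\lambda\in[1/L,L]$,
$$\cE_n(\wh\beta[\wh u],f)\le(1+C/L)\,\cR_m(\lambda\wh u,f)+L^Cn^{-\gamma}.$$

(b) For every class $\cF$ of densities satisfying Condition \ref{c2} with the same $M$ and $\gamma$,
$$(1-C/L)\,\cR^*_{n_+}(\cF)-L^Cn^{-\gamma}\ \le\ \cE_n^*(\cF)\ \le\ (1+C/L)\,\cR^*_{n_-}(\cF)+L^Cn^{-\gamma}.$$
\end{theorem}

In particular, $\cE_n^*(\cF)\sim\cR_n^*(\cF)$ whenever the latter is regularly varying with index above $-\gamma$. Since one may take $\lambda=I(f)$, Theorems \ref{t1} and \ref{t2}(a) also compare the two problems at each individual density.

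\section{Sharp Bounds for Smooth Error Densities}\label{s3}

Fix an integer $s\ge2$, numbers $Q,\rho>0$ and a positive density $f_0$. In this section
$$\cF=\Big\{f=f_0e^{\zeta}:\ \int f=1,\ \ \|\zeta\|_2\le\rho,\ \ \|\zeta^{(s)}\|_2^2\le Q\Big\},$$
with $\zeta$ in the Sobolev space $H^s(\mathbb R)$. Roughness of the log-density is measured as in Silverman \cite{Sil}. The radius $\rho$ is arbitrary. We write
$$q=\frac{3}{2s-2},\qquad Z(f)=\int f^q .$$

\begin{condition}\label{c3}
The function $\ell_0=\log f_0$ has $s+1$ continuous derivatives. For some $A\ge1$ we have $\int|y|^{1/A}f_0(y)\,dy<\infty$ and
$$|\ell_0^{(j)}|\le A(1+|\ell_0|),\qquad\int(\ell_0^{(j)})^2(1+|\ell_0|)^{-A}<\infty,\qquad 1\le j\le s+1.$$
\end{condition}

Finite normal mixtures and the Student, Cauchy, logistic and Gumbel laws satisfy Condition \ref{c3} for every $s$.

We next define a score estimator $\wh u^*$ that does not use $s$, $Q$, $\rho$ or $f_0$. In this definition $s$ is a running index. Split $n$ errors into a pilot sample of size $N$, a validation sample of size $N$ and a main sample. Let $\check f(y)$ be the proportion of the pilot sample in $[y-L^{-2},y+L^{-2}]$, divided by $2L^{-2}$.

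A \emph{candidate of level $s$}, $2\le s\le L$, is specified by three choices:
\begin{itemize}
\item one of the kernels $K=K_{s,k}$, $1\le k\le L$, of Lemma \ref{l5};
\item an integer power $\mu\in[1/n,1]$ of $1+1/L$;
\item a number $\bar h\in\{e^{-1},\dots,e^{-L}\}$.
\end{itemize}
Put
\begin{equation}\label{band}
h(y)=\min\Big\{\Big(\frac{\mu}{\check f(y)}\Big)^{\frac1{2s-2}},\ \bar h\Big\},\qquad
\wh f_j(y)=\frac{1}{(n-2N)h(y)^{j+1}}\sum_iK^{(j)}\Big(\frac{y-\varepsilon_i}{h(y)}\Big),
\end{equation}
where $j=0,1$, the sum is over the main sample, and $h=\bar h$ where $\check f=0$. On $\Omega=\{\check f\ge\mu\bar h\}$ the candidate is $-\wh f_1/\wh f_0$ clipped at $L^2$. Elsewhere it is zero.

We compare candidates by score matching, with a difference quotient in place of the derivative. Let $t_s=n^{-1/(2s)}$ and $\tau_s=t_s^{s-1}$. Let $\partial_su=t_s^{-1}\sum_{i=0}^{s-1}w_i\,u(\cdot+it_s)$, with the weights $w_i$ for which $\partial_su=u'$ on polynomials of degree below $s$. Go through the candidates in order of decreasing level, starting with the first as incumbent. A candidate $u$ of level $s$ replaces the incumbent $v$ if
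\begin{equation}\label{test}
P_N\{u^2-v^2-2\partial_s(u-v)\}<-e^{\sqrt L}\,\tau_s\big[\{P_N(u-v)^2\}^{1/2}+\tau_s\big],
\end{equation}
where $P_N$ now averages over the validation sample. The final incumbent is $\wh u^*$. Let $\wh\beta^*=\wh\beta[\wh u^*]$, with $\wh u^*$ taken at sample size $n_-$.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1} and \ref{c3}, and that $\int f_0^{q'}<\infty$ for some $q'\in(0,q)$. Then, with $r_n$ as in \eqref{rate},
$$\lim_{n\to\infty}\ \inf_{\wh\beta}\ \sup_{f\in\cF}\frac{\cE_n(\wh\beta,f)}{r_n(f)}
=\lim_{n\to\infty}\ \sup_{f\in\cF}\frac{\cE_n(\wh\beta^*,f)}{r_n(f)}=1 .$$
\end{theorem}

Suppose that $f_0(y)\asymp(1+|y|)^{-1-\alpha}$. The integrability assumption of Theorem \ref{t3} then means $\alpha>(2s-5)/3$. Below this value the rate changes.

\begin{theorem}\label{t4}
Assume Condition \ref{c1}. Let $f_0(y)\asymp(1+|y|)^{-1-\alpha}$ with $0<\alpha<(2s-5)/3$, and let $\ell_0',\dots,\ell_0^{(s+1)}$ be continuous, bounded and square integrable. Then
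$$\cE_n^*(\cF)\asymp\sup_{f\in\cF}\cE_n(\wh\beta^*,f)\asymp n^{-\frac{1+\alpha}{2+\alpha}} .$$
\end{theorem}

\begin{remark}\label{rall}
The lower bounds in Theorems \ref{t3} and \ref{t4} also hold for estimators that are not equivariant, if the risk in \eqref{excess} is maximized over $(\nu,\beta)$. This is shown after the proof of Theorem \ref{t1}.
\end{remark}

\begin{remark}
The whole of these costs comes from not knowing $f$. If $f\in\cF$ is known, clip its score at $L^2$ and shift it by the difference between the sample median and the median of $f$. By Lemma \ref{l1}(c) and Theorem \ref{t2}, the resulting slope estimator has excess risk $(\log n)^{O(1)}/n$.
\end{remark}

\begin{remark}
In Theorem \ref{t3} the bound is attained with a local bandwidth proportional to $n^{-1/(2s+1)}f(y)^{-1/(2s-2)}$, capped in the far tails. We do not claim that the fixed-bandwidth maximizer of \cite{CMZ} attains it. We do not treat the boundary case $\alpha=(2s-5)/3$, or upper bounds for growing $p$.
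\end{remark}

\section{Examples}\label{s4}

We evaluate the deficiency $n\cE_n/I$ near three of the error laws simulated in \cite{CMZ}. The figures are asymptotic worst-case values over $\cF$, with $\rho$ small. They are not predictions for $f_0$ itself at $n=100$.

\begin{example}
Let $f_0$ be standard normal and $s=3$. Then $Z(f_0)=(2\pi)^{1/8}(4/3)^{1/2}$ and $I(f_0)=1$, so about $0.29\,(Qn)^{3/7}$ observations are lost. For general $s$ the order is $n^{3/(2s+1)}$, and the exponent tends to zero as the smoothness increases.
\end{example}

\begin{example}
Let $f_0$ be standard Cauchy and $s=3$. Then $Z(f_0)=\pi^{-3/4}B(1/2,1/4)$ and $I(f_0)=1/2$, so about $0.75\,(Qn)^{3/7}$ observations are lost. For every $s\ge5$ the order is $n^{1/3}$, and further smoothness does not reduce it. Near $t(3)$ the order is $n^{3/(2s+1)}$ for $s\le6$ and $n^{1/5}$ for $s\ge8$.
\end{example}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
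\setcounter{equation}{0}
\section*{Appendix}

Except in the proof of Theorem \ref{t1}, $n$ is large and all bounds are uniform over the class of densities concerned. The constants $C$ and $c$ are positive and may change from line to line. We write $a\lesssim b$ for $a\le L^Cb$, and put $a_n=n^{-\gamma/2}$. In calculations we use coordinates in which $Ex=0$ and $\Sigma$ is the identity $\mathrm{Id}$.

Under Condition \ref{c2} we have $I\le C$ and $\sup f\le\|f'\|_1\le\sqrt I$. The moment bound on $\varepsilon$ gives $\sup f\ge c$, so $I\ge c$. Let $\bar\psi$ be $\psi$ clipped at $L^2$. The exponential moment gives $\|\bar\psi-\psi\|_f\le n^{-10}$. We often use $g'=-\psi g/2$ and $\langle1,\psi\rangle_f=0$.

The first three lemmas are used for Theorem \ref{t2}, and the other four for Theorems \ref{t3} and \ref{t4}.

\begin{lemma}\label{l1}
Assume Conditions \ref{c1} and \ref{c2}. For $|u|\le B$ and all real $t$:

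(a) $|Eu(\varepsilon+t)-Eu(\varepsilon)-t\langle u,\psi\rangle_f|\le CB|t|^{1+\gamma}$.

(b) $\|u(\cdot+t)\|_f\le\|u\|_f+CB|t|$.

(c) $\|\bar\psi(\cdot+t)-\psi\|_f\lesssim|t|^\gamma+n^{-10}$.

\noindent For $\delta\in\mathbb R^p$, let $f_\delta$ be the density of $R=\varepsilon+x^\top\delta$ and let $b(R)=E(x\mid R)$. Then:

(d) $E|b(R)|^2\le C|\delta|^2$.

(e) If $U$ is a function of at most $n$ i.i.d.\ observations and $|U|\le B$, then
$$(E_{f_\delta}U^2)^{1/2}\le(E_fU^2)^{1/2}+CB\sqrt n\,|\delta|^{1+\gamma}.$$
\end{lemma}

\begin{proof}
We have $\|g(\cdot+t)-g\|_2\le C\min(|t|,1)$. Since $f'=2gg'$, it follows that
\begin{equation}\label{fprime}
\|f'(\cdot+t)-f'\|_1\le C|t|^\gamma.
\end{equation}
Integrating in $t$ gives (a). Part (b) follows from $\|u(\cdot+t)\|_f=\|u\,g(\cdot-t)\|_2$. Part (c) follows from
$$\{\bar\psi(\cdot+t)-\psi\}g=\bar\psi(\cdot+t)\{g-g(\cdot+t)\}+\{(\bar\psi-\psi)g\}(\cdot+t)-2\{g'(\cdot+t)-g'\}.$$

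For fixed $y$ let $G=g(y-x^\top\delta)$, so that $f_\delta(y)=EG^2$. Since $Ex=0$,
$$b(y)f_\delta(y)=E\{x(G-EG)(G+EG)\}.$$
By Cauchy--Schwarz, $|b(y)|^2f_\delta(y)\le4E\{|x|^2(G-EG)^2\}$. With $x'$ an independent copy of $x$, the integral over $y$ is at most $4\|g'\|_2^2\,E\{|x|^2((x-x')^\top\delta)^2\}$. This gives (d).

Finally, $\|g(\cdot-t)-g(1+t\psi/2)\|_2\le M|t|^{1+\gamma}$. Put $t=x^\top\delta$ and apply the triangle inequality in $L^2$ of the law of $x$. This shows that $\sqrt{f_\delta}$ is within $L^2$ distance $C|\delta|^{1+\gamma}$ of $g(1+|\delta|^2\psi^2/4)^{1/2}$. The latter is within $|\delta|^2\|\psi^2\|_f$ of $g$. Hence $\|\sqrt{f_\delta}-g\|_2\le C|\delta|^{1+\gamma}$, a bound that is trivial for $|\delta|>1$. Squared Hellinger distance is subadditive over products, and (e) follows by the triangle inequality.
\end{proof}

\begin{lemma}\label{l2}
Under Conditions \ref{c1} and \ref{c2}, there is an equivariant estimator $\tilde\beta$ based on $N$ observations such that, for each fixed $k$, $E|\tilde\beta-\beta|^k\le C_kN^{-k/2}$ for large $N$.
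\end{lemma}

\begin{proof}
Form $J=\lfloor N/(2p)\rfloor$ blocks of $p$ pairs. In each block, subtract the observations in each pair and solve the resulting $p$ equations for $\beta$. Let $\tilde\beta$ be the coordinatewise median of the $J$ solutions.

Let $D$ be the matrix of predictor differences in one block. Its rows are independent, with bounded densities and all moments. Each row therefore lies within distance $t$ of the span of the others with probability at most $Ct^{1/2}$. So $P(\|D^{-1}\|>t)\le Ct^{-1/2}$.

A coordinate of the error of one solution has the form $U-U'$, where $U,U'$ are i.i.d.\ given $D$ and $P(|U|>t)\le Ct^{-c}$. Choose $B\ge1$ with $P(|U|\le B)\ge1/2$. For $t\le1$, cover $[-B,B]$ by at most $3B/t$ disjoint intervals of length at most $t$. Cauchy--Schwarz and Jensen's inequality give $P(|U-U'|\le t)\ge t/(12B)$.

Since $U-U'$ is symmetric, the median of $J$ copies exceeds $t\le1$ in absolute value with probability at most $2e^{-cJt^2}$. For every $t$ this probability is also at most $2^J(Ct^{-c})^{J/2}$. Integrating the two bounds proves the lemma.
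\end{proof}

\begin{lemma}\label{l3}
Assume Condition \ref{c2}. Let $m$ be arbitrary, $\lambda\in[1/L,L]$ and $r=\cR_m(\lambda\wh u,f)$. The estimators of Step 3 satisfy $|\wh\varphi|\le2L^5$ and
\begin{align}
\max\{E\|\wh\psi-\psi\|_f^2,\ E\|I\wh\varphi-\psi\|_f^2\}^{1/2}&\le(1+C/L)\sqrt r+L^Ca_n,\label{cal1}\\
\{E(\langle\wh\varphi,\psi\rangle_f-1)^2\}^{1/2}&\le CL^{-2}\sqrt r+L^Ca_n,\label{cal2}\\
E\langle\wh\varphi,1\rangle_f^2&\lesssim1/n.\label{cal3}
\end{align}
\end{lemma}

\begin{proof}
We always have $|u|\le L^4$, $|\wh\varphi|\le2L^5$ and $|\wh\psi|\lesssim\sqrt n$. Events of probability $O(n^{-10})$ can therefore be ignored.

Let $h=n^{-1/8}$, $f_h=E\tilde f$ and $\kappa=h^{\gamma/2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside such an event $|\tilde f-f_h|+|\tilde f'-f_h'|\lesssim n^{-1/4}$ everywhere. By \eqref{fprime}, $\|f_h-f\|_1+\|f_h'-f'\|_1\le C\kappa^2$. Also
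$$P\{f(\varepsilon)<\sqrt\kappa\}\le2\kappa^{1/4}+P(|\varepsilon|>\kappa^{-1/4}).$$
Hence, off a set of $f$-measure $O(n^{-c})$, we have $f\ge\sqrt\kappa$, $|\psi|\le L^2$ and $|\tilde f-f|+|\tilde f'-f'|\le2\kappa$. At these points $|u_0-\psi|\lesssim\sqrt\kappa$. Since $u_0$ is clipped, we obtain $\|u_0-\psi\|_f\le1/L$.

Put $d_1=\|\lambda u_1-\psi\|_f$. Since $\lambda L^3\ge L^2$, we have $d_1\le\|\lambda\wh u-\psi\|_f+n^{-10}$. Apply Hoeffding's inequality to $u_0^2$, $u_0u_1$ and $u_1^2$. Outside a negligible event, all the empirical norms in Step 2 are within $1/L$ of their population values. Let $d$ be the $L^2(f)$ distance from $\psi$ to the line spanned by $u$. If Step 2 chooses $\wh\lambda u_1$, then $d\le d_1$ and $\|u-\psi\|_f\le5/L$. Otherwise $d_1>1/L\ge\|u_0-\psi\|_f$. In both cases
$$d\le d_1,\qquad d\le\|u-\psi\|_f\le5/L .$$

Condition on $u$. The numbers $A=\langle u,\psi\rangle_f$ and $V=\|u\|_f^2$ are both $I+O(1/L)$, and $A^2/V=I-d^2$. Thus
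\begin{equation}\label{proj}
\|(A/V)u-\psi\|_f=d,\qquad\|Iu/A-\psi\|_f^2=\frac{Id^2}{I-d^2}\le(1+C/L^2)\,d^2 .
\end{equation}
Subtracting the mean of $u$ can only decrease the second norm.

Apply Lemma \ref{l1}(b) to $(A/V)u-\bar\psi$, and use Lemma \ref{l1}(c). This gives $\|u(\cdot+t)-u\|_f\le Cd+L^Ca_n$. The averaged difference quotient in Step 3 therefore has standard deviation at most $CdL^{-3}+L^Ca_n$. Its bias for $A$ is $\lesssim a_n$ by Lemma \ref{l1}(a). Truncation at $1/L$ does not increase its error. The errors of $\wh V$ and $P_Nu$ have root mean square $\lesssim n^{-1/2}$.

Since $\wh A,\wh V\ge1/L$, both $A/\wh A-1$ and $\wh A/\wh V-A/V$ have root mean square at most $CdL^{-2}+L^Ca_n$. With \eqref{proj} this proves \eqref{cal1}. The identities $\langle\wh\varphi,\psi\rangle_f=A/\wh A$ and $\langle\wh\varphi,1\rangle_f=(\langle u,1\rangle_f-P_Nu)/\wh A$ give \eqref{cal2} and \eqref{cal3}.
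\end{proof}

\begin{lemma}\label{l4}
Under Condition \ref{c3}, the following hold uniformly over $f\in\cF$.

(a) $f\asymp f_0$, Condition \ref{c2} holds with $\gamma=1$, and $\|f^{(j)}/f\|_f\le C$ for $j\le s$.

(b) $|\psi|\le C(1+|\log f|)$. For fixed $k$, if $f(y)\ge n^{-k}$ and $|z-y|\le2L^{-2}$, then $f(z)/f(y)=1+O(1/L)$.

(c) If $|u|\le2L^2$ and $|t|\le L^{-2}$, then $\|u(\cdot+t)\|_f\le2\|u\|_f+n^{-5}$.
\end{lemma}

\begin{proof}
By the Sobolev inequalities, $\zeta^{(j)}$ is bounded in $L^2$ for $j\le s$ and in $L^\infty$ for $j<s$. This gives $f\asymp f_0$ and the bound on $\psi$. Gronwall's inequality gives the rest of (b). It also shows that $f$ is bounded, since a large value of $\log f$ would persist, within a factor two, on an interval of fixed length.

The moment assumption and H\"older's inequality give $\int f^{1-c}\le C$ for some $c>0$. Hence $|\log f(\varepsilon)|$, and so $|\psi(\varepsilon)|$, has a bounded exponential moment. The ratios $g''/g$ and $f^{(j)}/f$ are polynomials in derivatives of $\ell_0$ and $\zeta$, of degree at most one in $\zeta^{(s)}$. They are therefore bounded in $L^2(f)$, which proves (a).

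For (c), choose $k$ so large that $P\{f(\varepsilon)<n^{-k}\}\le Cn^{-ck}\le n^{-11}$, and use (b).
\end{proof}

The next lemma gives compactly supported approximations to Pinsker's kernel for a first derivative. Let
$$c_s=\frac1{2\pi}\int\omega^2(1-|\omega|^{s-1})_+^2\,d\omega=\frac{2(s-1)^2}{3\pi(s+2)(2s+1)},\qquad
\mu_n(f)=\Big\{\frac{qc_sZ(f)}{nQ}\Big\}^{\frac1{1+q}} .$$
When $Z(f)<\infty$, a direct calculation at $\mu=\mu_n(f)$ gives
\begin{equation}\label{balance}
\mu Q+\frac{c_sZ(f)}{n\mu^{q}}=\frac{2s+1}3\,\mu Q=r_n(f).
\end{equation}

\begin{lemma}\label{l5}
For $s\ge2$ and $k\ge1$ there are a smooth, compactly supported $K=K_{s,k}$ and a compactly supported Lipschitz function $W$ with these properties. We have $\delta_0-K=W^{(s)}$ as distributions, where $\delta_0$ is the point mass at zero. The derivative $W'$ is Lipschitz on each half-line. Convolution with $W'$ has norm at most $1+1/k$ on $L^2$, and $\|K'\|_2^2\le(1+1/k)c_s$.
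\end{lemma}

\begin{proof}
Choose an even, smooth, compactly supported $H$ that equals one near zero and satisfies
$$(1-|\omega|^{s-1})_+\le H(\omega)\le1,\qquad\frac1{2\pi}\int\omega^2H^2<(1+1/k)c_s .$$
Let $K_1$ have Fourier transform $H$, and let $W_1$ be the $s$-fold integral of $\delta_0-K_1$ from $-\infty$. All moments of $\delta_0-K_1$ vanish, so $W_1$ and its derivatives decrease rapidly at both ends. The Fourier transform of $W_1'$ has modulus $(1-H)/|\omega|^{s-1}\le1$.

Take $W=W_1\chi(\cdot/B)$, with $\chi$ a smooth cutoff equal to one near zero, and put $K=\delta_0-W^{(s)}$. As $B\to\infty$, we have $W'\to W_1'$ in $L^1$ and $K'\to K_1'$ in $L^2$. A large $B$ therefore suffices.
\end{proof}

\begin{lemma}\label{l6}
(a) Under the assumptions of Theorem \ref{t3}, fix $k$. For each $f\in\cF$, some nonrandom choice of a candidate of level $s$ has risk at most $\{(1+1/k)^2+o(1)\}r_n(f)$.

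(b) Under the assumptions of Theorem \ref{t4}, some such choice has risk $O(n^{-(1+\alpha)/(2+\alpha)})$.
\end{lemma}

\begin{proof}
Condition \ref{c3} holds in both cases. By the relative deviation inequality of Vapnik and Chervonenkis, outside an event of probability $O(n^{-10})$ the square roots of the pilot frequency and the probability of every interval differ by at most $C\sqrt{L/N}$. With Lemma \ref{l4}(b), this gives
\begin{equation}\label{pilot}
|\check f-f|\le Cf/L+L^C/n\quad\text{everywhere}.
\end{equation}
The candidates are clipped, so we may condition on a pilot sample satisfying \eqref{pilot}. Let $[-B,B]$ contain the supports of $K$ and $W$. Call $z$ \emph{near} $y\in\Omega$ if $|z-y|\le2Bh(y)$, and let $\Omega^+$ be the set of all such $z$.

(a) Take $K=K_{s,k}$, $\mu=\{1+O(1/L)\}\mu_n(f)$ and $\bar h=e^{-\lceil\sqrt L\rceil}$. Note that $L^C\bar h\to0$ and $\bar h=n^{-o(1)}$. Off $\Omega$ we have $f\le2\mu\bar h$, so Condition \ref{c3} gives
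$$\int_{\Omega^c}\psi^2f\le2\int_{\Omega^c}(\ell_0'^2+\zeta'^2)f\lesssim\mu\bar h .$$
This is $o(\mu)$.

For $z$ near $y\in\Omega$, each of $\check f(z)/f(z)$, $f(z)/f(y)$ and $h(z)/h(y)$ is $1+O(1/L)$. On $\Omega$ we also have $|\psi|\le CL$ and $nhf\ge cn\mu\bar h^2\ge n^c$. By Bernstein's inequality, at each $y\in\Omega$ we have $\wh f_0/f=1+O(1/L)$ except with probability $e^{-n^c}$. So, apart from $o(\mu)$, the risk on $\Omega$ is at most
\begin{equation}\label{lin}
\{1+o(1)\}\int_\Omega\frac{E(\wh f_1+\psi\wh f_0)^2}{f}.
\end{equation}

The variance of $\wh f_1+\psi\wh f_0$ is at most $\{1+o(1)\}f\|K'\|_2^2/(nh^3)$. The set $\Omega$ has length at most $C(\mu\bar h)^{-q'}$. Hence
$$\int_\Omega h^{-3}\le\{1+o(1)\}Z(f)\mu^{-q}+C\bar h^{-3}(\mu\bar h)^{-q'}=\{1+o(1)\}Z(f)\mu^{-q}.$$
The variance thus contributes at most $\{1+1/k+o(1)\}c_sZ(f)/(n\mu^q)$ to \eqref{lin}.

For the bias, write $f^{(s)}=f\zeta^{(s)}+fG$. Here $G$ is a polynomial without constant term in $\ell_0',\dots,\ell_0^{(s)}$ and $\zeta',\dots,\zeta^{(s-1)}$. Use the notation $W_h=h^{-1}W(\cdot/h)$. Lemma \ref{l5} and $f'+\psi f=0$ give, at the point $y$ and with $h=h(y)$,
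\begin{equation}\label{bias}
E(\wh f_1+\psi\wh f_0)=-h^{s-1}\big\{(W')_h*(f\zeta^{(s)})+hW_h*(fG)'+h\psi\,W_h*f^{(s)}\big\}.
\end{equation}
Since $h^{2s-2}f\le\{1+o(1)\}\mu$, it suffices to bound the $L^2(\Omega)$ norm of each of the three terms divided by $f$.

By Schur's test, the integral operator with kernel
$$H_0(y,z)=h(y)^{-1}1\{y\in\Omega,\ z\text{ near }y\}$$
is bounded on $L^2$. The functions $(fG)'/f$ and $f^{(s)}/f$ have $L^2(\Omega^+)$ norms $\lesssim1$. To see this, in each monomial take one factor in $L^2(\Omega^+)$, choosing $\zeta^{(s)}$ if it occurs, and bound the other factors by $CL$. So the last two terms have norms $\lesssim\bar h$, which tend to zero.

The first term applies to $\zeta^{(s)}$ the operator with kernel
$$\frac1{h(y)}W'\Big(\frac{y-z}{h(y)}\Big)\frac{f(z)}{f(y)}
=\frac{W'\{\Theta(y)-\Theta(z)\}}{\sqrt{h(y)h(z)}}+O(1/L)H_0(y,z),\qquad\Theta(y)=\int_0^y\frac{dz}{h(z)},$$
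for $y\in\Omega$. The equality holds because $\Theta(y)-\Theta(z)=\{1+O(1/L)\}(y-z)/h(y)$ for $z$ near $y$, while both kernels vanish for other $z$. The change of variable $\Theta$ makes the first kernel on the right unitarily equivalent to convolution with $W'$. The squared bias therefore contributes at most $\{1+1/k+o(1)\}^2\mu Q$. Now use \eqref{balance}.

(b) Take $K=K_{s,1}$, $\mu\asymp n^{-(1+\alpha)/(2+\alpha)}$ and a small constant $\bar h$. Now $\psi$ is bounded, and $\|\psi\|_2+\|f^{(s)}/f\|_2\le C$. So $\int_{\Omega^c}\psi^2f\le C\mu$. For $z$ near $y\in\Omega$, the three ratios in part (a) are $1+O(\bar h)+o(1)$. Since $nhf\ge cn\mu$, at each $y\in\Omega$ we have $\wh f_0\ge f/2$ except with probability $e^{-n^c}$.

Thus \eqref{lin} bounds the risk on $\Omega$ up to a constant factor. The bias is at most $Ch^{s-1}\int H_0(y,z)|f^{(s)}(z)|\,dz$ in absolute value, and by Schur's test it contributes $O(\mu)$. Since $(1+\alpha)q<1$, the variance contributes at most
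$$\frac Cn\int_{|y|\le C\mu^{-1/(1+\alpha)}}\{1+(f_0/\mu)^q\}\le\frac Cn\,\mu^{-1/(1+\alpha)}=O(\mu).$$
This proves (b).
\end{proof}

\begin{lemma}\label{l7}
Under Condition \ref{c3}, with probability $1-O(n^{-10})$, every candidate $u$ of level $s$ satisfies
$$\|\wh u^*-\psi\|_f\le\|u-\psi\|_f+Ce^{\sqrt L}\tau_s .$$
\end{lemma}

\begin{proof}
Condition on the candidates, of which there are at most $L^C$. Fix a level $j\in\{2,\dots,s\}$ and two candidates $u,v$. Put $D=u-v$, $t=t_j$ and $\tau=\tau_j=1/(t\sqrt n)$. By Taylor's formula,
$$\Big|t^{-1}\sum_iw_if(y-it)+f'(y)\Big|\le Ct^{j-2}\int_{y-jt}^y|f^{(j)}|.$$
Cauchy--Schwarz and Lemma \ref{l4}(a),(c) then give
$$|E\,\partial_jD(\varepsilon)-\langle D,\psi\rangle_f|\le C\tau(\|D\|_f+n^{-5}).$$
The function $u^2-v^2-2\partial_jD$ is $\lesssim1/t$ in absolute value. Its $L^2(f)$ norm is $\lesssim(\|D\|_f+n^{-5})/t$. By Bernstein's inequality, with the stated probability and for all such $j,u,v$,
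$$\big|P_N(u^2-v^2-2\partial_jD)-\|u-\psi\|_f^2+\|v-\psi\|_f^2\big|\lesssim\tau(\|D\|_f+\tau)$$
and $\|D\|_f/2-\tau\le(P_ND^2)^{1/2}\le2\|D\|_f+\tau$.

On this event, at levels $j\le s$, the error of the statistic in \eqref{test} is smaller than the margin there. So every replacement at these levels reduces the loss. Suppose that a candidate $u$ of level $s$ fails to replace $v$, and put $a=\|u-\psi\|_f$ and $b=\|v-\psi\|_f$. Then $b^2-a^2\le Ce^{\sqrt L}\tau_s(a+b+\tau_s)$, which implies $b\le a+Ce^{\sqrt L}\tau_s$. The claimed inequality therefore holds for the incumbent just after $u$ is examined, and it remains true afterwards.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $T(X,y)=\wh\beta(X,y)$, so that $\wh\beta-\beta=T(X,\varepsilon)$. Define
$$\varphi_i(y_1,\dots,y_n)=\frac np\,E_X\{x_i^\top T(X,y)\},$$
with value zero where the expectation does not exist. Let $\wh u(y;\varepsilon_1,\dots,\varepsilon_{n-1})$ be the average over $i$ of $\varphi_i$, evaluated with $y$ inserted in position $i$. This is a score estimator, and it does not depend on $f$.

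Fix $f$. We may assume that $E|T|^2<\infty$. Let $S=\sum_ix_i\psi(\varepsilon_i)$, so that $E|S|^2=npI$. The root density $G_\theta=\prod_ig(y_i-x_i^\top\theta)$ is differentiable in $L^2$ at $\theta=0$, with derivative $SG_0/2$. By equivariance,
$$\int T\,(G_\theta+G_0)(G_\theta-G_0)=\theta .$$
As $\theta\to0$, the function $TG_\theta$ is bounded in $L^2$ and converges locally in measure to $TG_0$. It therefore converges weakly. Dividing by $|\theta|$ along each direction gives $E(TS^\top)=\mathrm{Id}$. Hence
\begin{equation}\label{pyth}
\cE_n(\wh\beta,f)=\frac{nI^2}{p}\,E\Big|T-\frac S{nI}\Big|^2 .
\end{equation}

For fixed errors, the random vectors $x_i/\sqrt p$ are orthonormal for the inner product $E_X(U^\top U')$. Also $E_X(x_i^\top S)=p\,\psi(\varepsilon_i)$. Bessel's inequality gives
$$E_X\Big|T-\frac S{nI}\Big|^2\ge\frac p{n^2}\sum_{i=1}^n\Big\{\varphi_i(\varepsilon)-\frac{\psi(\varepsilon_i)}I\Big\}^2 .$$
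By \eqref{pyth} and Jensen's inequality,
$$\cE_n(\wh\beta,f)\ge\frac1n\sum_iE\{I\varphi_i(\varepsilon)-\psi(\varepsilon_i)\}^2\ge\cR_{n-1}(I\wh u,f).$$
This proves the theorem.
\end{proof}

To justify Remark \ref{rall}, let $\wh\beta$ be any estimator. We may assume that its maximal risk is at most one. Let $T(X,y)$ be the average of $\wh\beta(X,Xb+y)-b$ over $b\sim N(0,n^4\,\mathrm{Id})$. By Jensen's inequality, $E|T(X,X\theta+\varepsilon)-\theta|^2$ is at most the maximal risk at $f$. The mean of $T(X,X\theta+\varepsilon)-\theta$ is the convolution of a bounded bias function with this normal law, so its derivative in $\theta$ is $O(n^{-2})$. The argument above now gives $E(TS^\top)=\mathrm{Id}+O(n^{-2})$, and then the inequality of Theorem \ref{t1} with an added $O(n^{-2})$. The resulting $\wh u$ need not be translation invariant, but the lower bounds below do not use invariance.

\begin{proof}[Proof of Theorem \ref{t2}]
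(a) For large $n$ we have $n_-\le(L-5)N$. Put $r=\cR_m(\lambda\wh u,f)$ and $n'=(L-1)N$. Fix $k$, condition on $F_k$, and let $\delta=\beta-\tilde\beta$. By translation invariance we may take the residuals to be $R_i=\varepsilon_i+x_i^\top\delta$. Outside $F_k$ they are i.i.d.\ with density $f_\delta$.

Write $[U]$ for the conditional root mean square of $|U|$. Write $O^*(a)$ for a quantity bounded by $L^C(1+\sqrt n|\delta|)^Ca$. By Lemma \ref{l1}(e), the conclusions of Lemma \ref{l3} hold for each $\wh\varphi_j$, with $O^*(a_n)$ added to each root mean square. By Lemma \ref{l1}(a), every fixed function with $|u|\lesssim1$ satisfies
\begin{equation}\label{mean}
E\{x\,u(R)\}=\delta\langle u,\psi\rangle_f+O^*(a_n/\sqrt n).
\end{equation}

The sums below run over $j\ne k$ and $i\in F_j$. Put $D_j=\wh\varphi_j-\bar\psi/I$ and
$$U=\frac1{n'}\sum x_i\wh\varphi_j(R_i),\qquad S_k=\frac1{n'I}\sum x_i\psi(\varepsilon_i).$$
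Then $U-\delta-S_k=U_1+U_2+U_3$, where
\begin{gather*}
U_1=\frac1{n'I}\sum x_i\{\bar\psi(R_i)-\psi(\varepsilon_i)\}-\delta,\\
U_2=\frac1{n'}\sum\{x_i-b(R_i)\}D_j(R_i),\qquad U_3=\frac1{n'}\sum b(R_i)D_j(R_i).
\end{gather*}

The summands of $U_1$ are i.i.d. Equation \eqref{mean} bounds its mean and Lemma \ref{l1}(c) bounds its variance. So $[U_1]=O^*(a_n/\sqrt n)$.

Given all the residuals, the functions $D_j$ are fixed and the summands of $U_2$ are independent and centred. Hence $[U_2]^2\le n'^{-2}\sum[x_iD_j(R_i)]^2$. The function $D_j$ is independent of $F_j$. Lemma \ref{l1}(b) and \eqref{cal1} therefore give
$$[U_2]\le\sqrt{p/n'}\,\{(1+C/L)\sqrt r/I+O^*(a_n)\}.$$

For $U_3$, consider the average over one fold $F_j$, given $D_j$. Its variance is $O^*(n^{-2})$ by Lemma \ref{l1}(d). By \eqref{mean}, its mean is $\delta(\langle\wh\varphi_j,\psi\rangle_f-1)+O^*(a_n/\sqrt n)$. The triangle inequality and \eqref{cal2} give
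$$[U_3]\le CL^{-2}|\delta|\sqrt r+O^*(a_n/\sqrt n).$$

The same calculations, with the bound $|D_j|\lesssim1$ in place of Lemma \ref{l3}, give $[U]=O^*(n^{-1/2})$. Let $\bar\varphi=n'^{-1}\sum\wh\varphi_j(R_i)$. Working fold by fold with \eqref{cal3} and Lemma \ref{l1}(a), we get $[\bar\varphi]=O^*(a_n)$. Now
$$\wh\beta_k-\beta-S_k=U_1+U_2+U_3+(\Gamma-\mathrm{Id})U-\Gamma\tilde x\,\bar\varphi .$$
By Lemma \ref{l2} and Condition \ref{c1}, every fixed moment norm of $\delta$, $\tilde x$ and $\Gamma-\mathrm{Id}$ is $O(N^{-1/2})$. For $\Gamma$ we use two facts: $\|\Gamma\|\le Cn$, and the sample covariance differs from $\mathrm{Id}$ by more than $1/2$ with probability smaller than every power of $1/n$. Averaging over $F_k$ with H\"older's inequality gives
$$(E|\wh\beta_k-\beta-S_k|^2)^{1/2}\le\frac1I\sqrt{\frac pn}\,\{(1+C/L)\sqrt r+L^Ca_n\}.$$

The triangle inequality preserves this bound when we average over $k$. The average of the $S_k$ differs from $S/(nI)$ by a vector of mean square $(p/I)\{1/(LN)-1/n\}\lesssim n^{-2}$. By \eqref{pyth},
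$$\cE_n(\wh\beta[\wh u],f)^{1/2}\le(1+C/L)\sqrt r+L^Ca_n .$$
Square this and use $2ab\le a^2/L+Lb^2$ to obtain (a).

(b) The upper bound follows from (a). For the lower bound, take any equivariant estimator and apply Theorem \ref{t1}. Then apply Lemma \ref{l3} with $\lambda=I(f)$. The resulting $\wh\psi$ uses $n-1+3N\le n_+$ errors. By \eqref{cal1}, its risk is at most $(1+C/L)\cE_n(\wh\beta,f)+L^Cn^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Upper bound.} We have $e^{2\sqrt L}\tau_s^2=n^{-(s-1)/s+o(1)}=o(r_n)$. Combine Lemmas \ref{l6}(a) and \ref{l7}, and let $k\to\infty$ after $n\to\infty$. This gives $\cR_n(\wh u^*,f)\le\{1+o(1)\}r_n(f)$ uniformly over $\cF$. Theorem \ref{t2}(a) applies with $\gamma=1$ by Lemma \ref{l4}(a), and it transfers this bound to $\wh\beta^*$.

\emph{Lower bound.} Fix a small $\eta>0$, and put $\mu=\mu_n(f_0)$ and $Z=Z(f_0)$. Choose finitely many disjoint intervals $J_l=(y_l,y_l+\Delta)$ and numbers $f_l$, indexed by $l\ge1$, such that
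$$f_l\le f_0\le(1+\eta)f_l\ \text{ on }J_l,\qquad(1-\eta)Z\le\Delta\sum_lf_l^q\le Z .$$
Choose smooth functions $0\le\chi_l\le1$, compactly supported in $J_l$, with $\int\chi_l\ge(1-\eta)\Delta$. Let $h_l=(\mu/f_l)^{1/(2s-2)}$ and $\omega_j=\pi j/\Delta$. For the indices with $\eta\le h_l\omega_j<1$, set
\begin{gather*}
e_{lj}(y)=\sqrt{2/\Delta}\,\cos\{\omega_j(y-y_l)\}1_{J_l}(y),\qquad\phi_{lj}=-\omega_j^{-1}(\chi_le_{lj})',\\
\sigma_{lj}^2=(1-\eta)\frac{f_l}n\{(h_l\omega_j)^{1-s}-1\}.
\end{gather*}
Let $\theta_{lj}=\sigma_{lj}\xi_{lj}$. The $\xi_{lj}$ are i.i.d.\ with a smooth, compactly supported density, second moment at most one and Fisher information at most $1+\eta$. Our prior is
$$f=f_0+w,\qquad w=\sum\theta_{lj}\phi_{lj}.$$

We first check that this prior concentrates on $\cF$. Clearly $\int w=0$. All the frequencies tend to infinity, so Leibniz's rule and orthogonality give
$$\int_{J_l}(w^{(i)})^2\le\{1+o(1)\}\sum_j\theta_{lj}^2\omega_j^{2i},\qquad0\le i\le s .$$
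A Riemann sum and the definition of $\mu$ give
$$\sum_{l,j}\frac{\sigma_{lj}^2\omega_j^{2s}}{f_l^2}\le\{1-\eta+o(1)\}\frac{Z}{\pi n\mu^{1+q}}\int_0^1(z^{s+1}-z^{2s})\,dz=\{1-\eta+o(1)\}Q .$$
The $\xi_{lj}$ are bounded. Hence, throughout the support of the prior,
\begin{equation}\label{wsize}
\|w^{(i)}\|_2\le C\mu^{(s-i)/(2s-2)},\qquad0\le i\le s .
\end{equation}
So $w$ and its first $s-1$ derivatives tend uniformly to zero. It follows that $f$ is a density and that $r_n(f)\sim r_n(f_0)$. Moreover $\zeta=\log(1+w/f_0)$ satisfies $\|\zeta\|_2\to0$ and $\|\zeta^{(s)}-w^{(s)}/f_0\|_2\to0$. The largest term of the Riemann sum tends to zero, so Chebyshev's inequality shows that $f\in\cF$ with prior probability tending to one.

Let $\wh\beta$ be equivariant. Let $\bar\cE$ be the supremum of its excess risk over the densities of $\cF$ in the support of the prior, and let $\wh u$ be given by Theorem \ref{t1}. Write $\psi_0$ and $I_0$ for the score and information of $f_0$. Expanding $I(f)$, integrating the linear term by parts and using \eqref{wsize}, we get
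$$I(f)-I_0=O(\|w\|_2+\|w'\|_2^2)=o(\sqrt\mu).$$
Also $f_0(\psi_0-\psi)=(f_0/f)(w'+\psi_0w)$, which is within $o(\sqrt\mu)$ of $w'$ in $L^2$.

Use the norm $\|v\|_*^2=\sum_lf_l^{-1}\int_{J_l}v^2$. Let $\wh v$ be the projection of $f_0(\psi_0-I_0\wh u)$ on a ball of radius $C\sqrt\mu$ that contains every possible $w'$. Then
$$\|\wh v-w'\|_*\le\{1+\eta+o(1)\}\|I(f)\wh u-\psi\|_f+o(\sqrt\mu).$$
The left side is always $O(\sqrt\mu)$, so the event $f\notin\cF$ is negligible. Averaging over the data and the prior,
\begin{equation}\label{bayes}
(E\|\wh v-w'\|_*^2)^{1/2}\le\{1+\eta+o(1)\}\,\bar\cE^{1/2}+o(\sqrt\mu).
\end{equation}

We bound the left side by the van Trees inequality \cite{GL}. For an affine function of a real parameter, it says that the Bayes risk is at least the squared slope divided by the sum of the prior information and the mean sample information. Apply it in $\theta_{lj}$, with the other coordinates fixed, to $\int w'e_{lj}$. The slope is $\int\phi_{lj}'e_{lj}\ge\{1-2\eta-o(1)\}\omega_j$. The sample information is at most $n\int\phi_{lj}^2/f\le\{1+o(1)\}n/f_l$. The prior information is at most $(1+\eta)/\sigma_{lj}^2$. Hence, for large $n$,
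$$E\Big\{\int(\wh v-w')e_{lj}\Big\}^2\ge(1-7\eta)\,\frac{f_l\,\omega_j^2}n\{1-(h_l\omega_j)^{s-1}\}.$$
Bessel's inequality and another Riemann sum give
$$E\|\wh v-w'\|_*^2\ge\{1-8\eta-o(1)\}\frac{Z}{\pi n\mu^q}\int_\eta^1z^2(1-z^{s-1})\,dz .$$
At $\eta=0$ the integral equals $(s-1)/\{3(s+2)\}$, and
$$\frac{Z}{\pi n\mu^q}\cdot\frac{s-1}{3(s+2)}=\frac{2s+1}3\,\mu Q=r_n(f_0).$$
Combine this with \eqref{bayes}, and let $n\to\infty$ and then $\eta\to0$. This proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $\mu=n^{-(1+\alpha)/(2+\alpha)}$, which exceeds $n^{-(2s-2)/(2s+1)}$. The upper bound follows from Lemmas \ref{l6}(b) and \ref{l7} and Theorem \ref{t2}(a).

For the lower bound let $k=\lceil n\mu\rceil$, so that $f_0\asymp\mu$ on $[k,2k]$. Fix a nonzero smooth $\phi$, compactly supported in $(0,1)$, with integral zero. For signs $\theta_j=\pm1$ put
$$f=f_0+\eta\mu k^{-1/2}\sum_{j=k}^{2k-1}\theta_j\,\phi(\cdot-j).$$
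The function $\zeta=\log(f/f_0)$ vanishes outside $[k,2k]$. It and its first $s$ derivatives are $O(\eta k^{-1/2})$. So all these densities belong to $\cF$ when $\eta$ is a small constant. Since $\psi_0\in L^2$,
$$|I(f)-I_0|\le C\mu\int(|\zeta|\psi_0^2+|\zeta'\psi_0|+\zeta'^2)=O(\mu).$$
With $\wh u$ from Theorem \ref{t1}, it follows that
\begin{equation}\label{tail}
E\|I_0\wh u-\psi\|_{f_0}^2\le C\cE_n(\wh\beta,f)+O(\mu^2).
\end{equation}

Changing the sign $\theta_j$ changes $\zeta$ only on $[j,j+1]$. The change vanishes at the endpoints and reaches size at least $c\eta k^{-1/2}$ inside. So the two scores have squared $L^2(f_0)$ distance at least $c\eta^2\mu/k$ on this interval. The $\chi^2$ divergence between the two densities is at most $C\eta^2\mu/k\le C\eta^2/n$. For small $\eta$, the laws of the two samples are thus within total variation distance $1/2$.

Assouad's lemma sums these $k$ two-point bounds. It shows that the left side of \eqref{tail} is at least $c\eta^2\mu$ for some choice of signs. Hence $\cE_n^*(\cF)\ge c\mu$.
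\end{proof}

\end{document}
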